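# A Capped Empirical Likelihood Approach To Large Deviation Efficient Estimation With Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tan and Peng showed that weighting an estimating equation by the empirical likelihood weights of the side information gives an "easy" estimator. It is equivalent to the maximum empirical likelihood estimator (MELE) and efficient for errors of order $n^{-1/2}$. In this article we treat errors of every small size. We cap the weights, which changes nothing with probability tending to one. The capped estimator obeys an exponential inequality, for all sample sizes and all small error levels, whose exponent no consistent estimator can improve. The side information needs only a finite variance. The estimating function may be discontinuous, subject to regularity and tail conditions; for linear functionals two moments suffice. For bounded estimating functions we show that the MELE and the easy MELE remain equivalent at these error sizes, and we find their exponent, which can be strictly smaller. With one normally distributed constraint correlated with the estimating function, they are efficient precisely for errors $o(n^{-1/4})$, and in Bahadur's limit they gain nothing from the side information. We also show that no estimator can dispense with the finite variance.

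**Key Words:** Bahadur efficiency, large deviations, maximum empirical likelihood estimator, semiparametric efficiency, side information

## 1. Introduction

Empirical likelihood (Owen, 1990, 2001) became a method of point estimation through Qin and Lawless (1994), who proved that the MELE is semiparametrically efficient. Peng and Schick (2018) extended the theory to discontinuous constraints. For models with side information, Tan and Peng showed that the maximization can be replaced by a weighted estimating equation.

Let $Z_1,\dots,Z_n$ be i.i.d. with law $Q$ and empirical measure $Q_n$. Write $Qf=\int f\,dQ$ and $Q[f;D]=\int_Df\,dQ$. The parameter $\theta$ is an interior point of $\Theta\subset\mathbb R^k$, defined by an $\mathbb R^k$-valued estimating function $v_\vartheta=v(\cdot,\vartheta)$. The side information is given by an $\mathbb R^m$-valued function $u$. Put $w=(v_\theta^\top,u^\top)^\top$. The basic condition is the following.

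**(K1)** $Qw=0$, and $W=Q[ww^\top]$ is finite and positive definite.

Denote the blocks of $W$ by $W_v$, $C=Q[v_\theta u^\top]$ and $W_u$. Let $-A$ be the derivative of $Qv_\vartheta$ at $\theta$, and set $M=W_v-CW_u^{-1}C^\top$ and $J=A^\top M^{-1}A$.

Consider weights of the form
$$
\pi_j=\frac{\omega(\zeta_n^\top u(Z_j))}{\sum_i\omega(\zeta_n^\top u(Z_i))},\qquad\text{where}\quad\sum_j\omega(\zeta_n^\top u(Z_j))\,u(Z_j)=0. \tag{1.1}
$$
If $0$ is not interior to the convex hull of the $u(Z_j)$, we put $\zeta_n=0$. The empirical likelihood (EL) weights correspond to $\omega(x)=1/(1+x)$, $x>-1$. Let $V_n(\vartheta)=\sum_j\pi_jv(Z_j,\vartheta)$. As $V_n$ may have no root, the weighted estimator is any measurable $T_n$ with
$$
|V_n(T_n)|\le\inf_\Theta|V_n|+1/n. \tag{1.2}
$$
With EL weights this is the *easy MELE* $\hat\vartheta_n$. The *MELE* $\hat\theta_n$ maximizes, up to a factor $e^{-1/n}$,
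$$
\mathscr R_n(\vartheta)=\sup\Big\{\prod_jnp_j:\ p_j\ge0,\ \sum_jp_j=1,\ \sum_jp_ju(Z_j)=0,\ \sum_jp_jv(Z_j,\vartheta)=0\Big\}.
$$

The main theorem of Tan and Peng (Theorem 4.4, with their Theorems 4.2 and 4.3) says that, under regularity conditions, the easy MELE and a local maximizer of $\mathscr R_n$ both satisfy
$$
T_n=\theta+A^{-1}Q_n[v_\theta-CW_u^{-1}u]+r_n \tag{1.3}
$$
with $r_n=o_p(n^{-1/2})$. Both therefore have the efficient covariance $J^{-1}$.

This does not tell us whether the gain from side information survives at high confidence levels. To make that question precise, consider two properties of an estimator $T_n$ and an exponent $I:\mathbb R^k\to[0,\infty)$.

**(UB)** For every closed $S$ and every $a<\inf_SI$ there are $L,\varepsilon_0>0$ such that
$$
\Pr(T_n-\theta\in\varepsilon S)\le Le^{-an\varepsilon^2}\qquad\text{for all }n\ge1,\ 0<\varepsilon\le\varepsilon_0 .
$$

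**(LB)** For every open $O$,
$$
\liminf_{\varepsilon\to0}\liminf_{n\to\infty}\frac1{n\varepsilon^2}\log\Pr(T_n-\theta\in\varepsilon O)\ge-\inf_OI .
$$

If one estimator satisfies (UB) while all consistent estimators satisfy (LB), then it is efficient in the sense of Bahadur (1960), and its error bound holds at every sample size.

We show that the MELE is in general not such an estimator, and that a small change produces one. The *capped weights* are (1.1) with
$$
\omega(x)=\frac1{\max(1+x,\,1/2)},\qquad x\in\mathbb R, \tag{1.4}
$$
and the *capped estimator* $\vartheta_n^*$ is the corresponding solution of (1.2). It involves neither the error level nor the tails of $Q$.

Two convex cones of functions govern the answer:
$$
\mathscr E=\{f:\ Qe^{tf}<\infty\text{ for some }t>0\},\qquad\mathscr B=\{f:\ f\text{ is essentially bounded above}\}.
$$
For $\mathscr L=\mathscr E$ or $\mathscr B$, and with $\lambda_1$ the first $k$ coordinates of $\lambda\in\mathbb R^{k+m}$, define
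$$
I_{\mathscr L}(t)=\sup\big\{\lambda_1^\top At-\tfrac12\lambda^\top W\lambda:\ \lambda^\top w\in\mathscr L\big\}. \tag{1.5}
$$
Then $I_{\mathscr B}(t)\le I_{\mathscr E}(t)\le\frac12t^\top Jt$. Our results assume (K1) and conditions on $v$ given in Section 4. These allow discontinuities, and their tail requirement holds if the envelope of $v$ has an exponential moment.

1. The capped estimator satisfies (UB) with $I_{\mathscr E}$, and every consistent estimator satisfies (LB) with $I_{\mathscr E}$. The capped weights equal the EL weights with probability tending to one, so the conclusion of Tan and Peng is retained (Theorem 4.4).
2. For bounded $v$, the easy MELE and the global MELE remain equivalent, and their exact exponent is $I_{\mathscr B}$. When $C$ has rank $m$, we characterize the error sizes at which they keep the exponent $\frac12t^\top Jt$ (Theorem 4.3).
3. For linear functionals, (K1) alone suffices. No estimator can achieve the same with moments of order less than two only (Theorems 5.1 and 5.2).

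The dimensions $k,m$ are fixed, and the constants in (UB) depend on $Q$. Optimality refers to bounds valid for all $n$ and all small $\varepsilon$. Along a particular sequence $\varepsilon_n$ a larger exponent can hold, as Theorem 4.3(c) shows.

Several ingredients come from earlier work. EL weighting goes back to Zhang (1995) and Hellerstein and Imbens (1999), and Wang and Peng (2023) treat a growing number of constraints at the $n^{-1/2}$ scale. Bounded calibration weights are familiar in survey sampling (Deville and Särndal, 1992; Chen, Sitter and Wu, 2002). The degeneracy of EL weights under a false unbounded constraint, which drives our negative results, was studied by Schennach (2007) and Ghosh and Chaudhuri (2019). Our lower bounds use Bahadur's change of measure.

The closest results on error probabilities are those of Otsu (2011a, 2011b). He obtained moderate deviation asymptotics and exponential bounds for generalized EL estimators, under exponential integrability conditions involving the criterion function. Kitamura (2001) established large deviation optimality of EL tests. Kitamura and Otsu (2005) gave a minimax estimator built for one prescribed error level. Kontoyiannis and Meyn (2008) observed that the known mean of a dominating function can yield exponential bounds with heavy tails. We are not aware of an earlier derivation of the exponents (1.5), or of an estimator shown to attain $I_{\mathscr E}$ with only two moments on $u$.

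Section 2 evaluates the exponents in examples. Section 3 studies the weights, Section 4 contains the efficiency results, and Section 5 treats linear functionals.

## 2. Examples of side information and their exponents

Let $J_0=A^\top W_v^{-1}A$ be the information when $u$ is ignored. We assume (K1) and condition (K2) of Section 4 in these examples.

**Example 2.1.** Let $v$ be bounded, $m=1$ and $C\ne0$. Theorems 4.3 and 4.4 give the following table, in which a matrix $H$ stands for the exponent $\frac12t^\top Ht$.

| Law of $u(Z)$ | Capped estimator (optimal) | MELE and easy MELE | Errors $\varepsilon_n\to0$ at which the MELE keeps $J$ |
|---|---|---|---|
| bounded | $J$ | $J$ | all |
| normal | $J$ | $J_0$ | $o(n^{-1/4})$ |
| double exponential | $J$ | $J_0$ | $o(n^{-1/3})$ |
| Student, more than 2 degrees of freedom | $J_0$ | $J_0$ | $o(\sqrt{(\log n)/n})$ |

For the median of a standard normal population with known mean, $J_0^{-1}=\pi/2$ and $J^{-1}=\pi/2-1$. The MELE then has Bahadur efficiency $1-2/\pi\approx0.36$, and the capped estimator has efficiency one.

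**Example 2.2.** A census gives the mean $\mu$ of an income $X\ge0$, so that $u=X-\mu$. We estimate $Q\psi$ for a bounded $\psi$ positively correlated with $X$. If $X$ has a Pareto tail, then $bu\in\mathscr E$ exactly when $b\le0$. The optimal exponent is $t^2/(2M)$ for $t>0$ and $t^2/(2\operatorname{Var}\psi)$ for $t<0$. Thus the side information improves the exponent for overestimation only. If $X$ is gamma distributed, the optimal exponent is $t^2/(2M)$ on both sides, but the MELE attains it only for $t>0$.

**Example 2.3.** For least squares, $v_\vartheta=X(Y-X^\top\vartheta)$. Let $\Theta$ be bounded and let $(X,Y)$ have fourth moments. If one coordinate of $u$ expresses that $E(|X|^2+Y^2)$ is known, then (K3) below holds for both cones, and $I_{\mathscr B}(t)\ge c|t|^2$ for some $c>0$. Both weighted estimators therefore have sub-Gaussian bounds for small errors, although the data may have polynomial tails.

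## 3. Computation and mathematical tractability

We first check that capped weights, like EL weights, come from a concave maximization in $m$ variables. Let $E_n$ be the event that $0$ is interior to the convex hull of $u(Z_1),\dots,u(Z_n)$. The letters $c,L$ denote positive constants.

**Lemma 3.1.** *Under (K1), $\Pr(E_n^c)\le Le^{-cn}$. On $E_n$ the capped weights exist and are unique. They equal the EL weights with probability tending to one.*

*Proof.* By (K1), $u(Z)$ is not supported in a closed half-space with $0$ on its boundary. So $0$ is interior to the convex hull of finitely many support points. The event $E_n$ occurs once the sample has visited a small ball around each of them, which gives the first claim.

The function $\ell(x)=\int_0^x\omega$ is concave. It grows logarithmically at $+\infty$ and tends linearly to $-\infty$ at $-\infty$. On $E_n$, therefore, $\sum_j\ell(\zeta^\top u(Z_j))\to-\infty$ as $|\zeta|\to\infty$, and a maximizer solves (1.1).

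If two solutions give the values $x_j,x_j'$ of $\zeta^\top u(Z_j)$, then $\sum_j(x_j-x_j')(\omega(x_j)-\omega(x_j'))=0$. Each term is nonpositive, so the weights agree. Finally, the EL multiplier satisfies $\max_j|\zeta_n^\top u(Z_j)|=o_p(1)$ under (K1) (Owen, 2001, Chapter 11). When this maximum is at most $1/2$, it also solves the capped equation. ∎

A *scale* is a sequence $\varepsilon=\varepsilon_n\to0$ with $s=n\varepsilon^2\to\infty$, where $n$ may run through a subsequence. At a given scale we use the following terms.

- Events are *negligible* if $s^{-1}\log\Pr(\cdot)\to-\infty$.
- $X_n=o_e(1)$ means that $\{|X_n|>\eta\}$ is negligible for every $\eta>0$.
- $X_n=O_e(1)$ means that $\limsup s^{-1}\log\Pr(|X_n|>L)\to-\infty$ as $L\to\infty$.

These symbols obey the same rules as $o_p$ and $O_p$. We discard negligible events, such as $E_n^c$, without comment.

To prove (UB) for a closed set $S$, it suffices to prove at every scale that
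$$
\limsup s^{-1}\log\Pr(T_n-\theta\in\varepsilon S)\le-\inf_SI. \tag{3.1}
$$
Indeed, if (UB) fails for some $a>0$, there are $n_i$ and $\varepsilon_i\to0$ for which the probability exceeds $i\,e^{-an_i\varepsilon_i^2}$. This forces $n_i\varepsilon_i^2\to\infty$ and contradicts (3.1).

Fix $G\in L_2(Q)$ with $G\ge1+|w|$. Put
$$
q=Q[G^2;G>\varepsilon^{-1/2}],\qquad\tau=\max(\varepsilon^{1/2},q^{1/4})/\varepsilon,\qquad D=\{G\le\tau\}.
$$
Since $q\to0$, Markov's inequality gives
$$
\tau\to\infty,\qquad\varepsilon\tau\to0,\qquad Q(D^c)=o(\varepsilon^2),\qquad Q[G;D^c]=o(\varepsilon). \tag{3.2}
$$
For fixed $f$ we have
$$
Q_n(D^c)=o_e(\varepsilon^2), \tag{3.3}
$$
$$
Q_n[f;D]=Qf+o_e(1)\quad\text{if }|f|\le2G^2, \tag{3.4}
$$
$$
Q_n[f_+;D^c]=o_e(\varepsilon)\quad\text{if }f\in\mathscr E. \tag{3.5}
$$
For (3.3), use $\Pr(Q_n(D^c)>\eta\varepsilon^2)\le\exp(-t\eta s+ne^tQ(D^c))$ with $t$ arbitrarily large. For (3.4), the summands are bounded by $2\tau^2$ and have variance at most $4\tau^2QG^2$. Bernstein's inequality then gives an exponent of order $n/\tau^2=s/(\varepsilon\tau)^2$. For (3.5), choose $t>0$ with $Qe^{2tf_+}<\infty$. Cauchy–Schwarz gives $Q[e^{tf_+};D^c]=o(\varepsilon)$, and hence $\Pr(Q_n[f_+;D^c]>\eta\varepsilon)\le\exp(-n\varepsilon(t\eta-o(1)))$.

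We use the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) in the following form. Suppose $s^{-1}\log Ee^{s\lambda^\top Y_n}\to\frac12\lambda^\top\Sigma\lambda$ for all $\lambda$, with $\Sigma$ positive definite. Then $Y_n$ satisfies the large deviation principle with speed $s$ and rate $\frac12y^\top\Sigma^{-1}y$. By (3.2) and a Taylor expansion, it applies to $y_n=Q_n[w;D]/\varepsilon$ with $\Sigma=W$. Thus $y_n=O_e(1)$ and
$$
\limsup s^{-1}\log\Pr\big(\tfrac12y_n^\top W^{-1}y_n\ge a\big)\le-a. \tag{3.6}
$$

From now on we pair the capped weights with $\mathscr L=\mathscr E$ and the EL weights with $\mathscr L=\mathscr B$. Write $\hat Q_nf=\sum_j\pi_jf(Z_j)$.

Observations outside $D$ can move $\zeta_n$ by an amount of order $\varepsilon$, so the usual linear expansion of $\zeta_n$ is unavailable. The next lemma replaces it by an inequality: whatever those observations are, weighting does not lengthen the standardized mean of the remaining ones.

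**Lemma 3.2.** *Under (K1), for either pairing and at every scale:*

(a) *$\zeta_n=O_e(\varepsilon)$ and $\max_{j:Z_j\in D}|n\pi_j-1|/G(Z_j)=O_e(\varepsilon)$.*

(b) *$\hat Q_n[f_+;D^c]=o_e(\varepsilon)$ for every $f\in\mathscr L$.*

(c) *$\hat Q_n[w;D]=\varepsilon y_n-Q[wu^\top]\zeta_n+o_e(\varepsilon)=O_e(\varepsilon)$.*

(d) *If $\lambda^\top w\in\mathscr L$, then*
$$
\lambda_1^\top V_n(\theta)/\varepsilon-\tfrac12\lambda^\top W\lambda\le\tfrac12y_n^\top W^{-1}y_n+o_e(1). \tag{3.7}
$$

*Proof.* Write $x=\zeta_n^\top u$. Both weight functions satisfy
$$
x\omega(x)\le1,\qquad x(1-\omega(x))\ge x^2/(1+|x|).
$$
Since $Q_n[x\omega(x)]=0$, the first inequality yields
$$
Q_n[x(1-\omega(x));D]\le\zeta_n^\top Q_n[u;D]+Q_n(D^c). \tag{3.8}
$$
Choose $\rho$ such that $Q[uu^\top;G\le\rho]$ is positive definite. Outside an event of exponentially small probability, its sample version has smallest eigenvalue at least some $c>0$. The second inequality and (3.8) then give
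$$
\frac{c|\zeta_n|^2}{1+\rho|\zeta_n|}\le\varepsilon|y_n||\zeta_n|+Q_n(D^c).
$$
When $|\zeta_n|\ge\varepsilon$, division by $|\zeta_n|$ leaves a right side that is $O_e(\varepsilon)$. Hence $\zeta_n=O_e(\varepsilon)$.

It follows that $\sup_D|x|\le\tau|\zeta_n|=o_e(1)$, so $|\omega(x)-1+x|\le2x^2$ on $D$. By (3.3) and (3.4),
$$
Q_n[\omega(x);D]=1+O_e(\varepsilon^2),\qquad Q_n[\omega(x)w;D]=\varepsilon y_n-Q[wu^\top]\zeta_n+o_e(\varepsilon).
$$
For capped weights $\omega\le2$. Thus $Q_n\omega(x)=1+O_e(\varepsilon^2)$, and (b) follows from (3.5). For EL weights $Q_n\omega(x)=1$. Thus $\hat Q_n(D^c)=O_e(\varepsilon^2)$, and (b) follows because $f_+$ is bounded. In both cases we also obtain (a) and (c).

For (d), let $z=(0^\top,\zeta_n^\top/\varepsilon)^\top$ and $\hat y=\hat Q_n[w;D]/\varepsilon=y_n-Wz+o_e(1)$. By (3.4), inequality (3.8) now reads $z^\top Wz\le z^\top y_n+o_e(1)$. Therefore
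$$
\hat y^\top W^{-1}\hat y=y_n^\top W^{-1}y_n-2z^\top y_n+z^\top Wz+o_e(1)\le y_n^\top W^{-1}y_n+o_e(1).
$$
As $\hat Q_nu=0$, part (b) gives $\lambda_1^\top V_n(\theta)/\varepsilon=\lambda^\top\hat Q_nw/\varepsilon\le\lambda^\top\hat y+o_e(1)$. Now use $\lambda^\top\hat y-\frac12\lambda^\top W\lambda\le\frac12\hat y^\top W^{-1}\hat y$. ∎

The weakness of EL weights is that they can meet the constraint by moving a vanishing mass onto extreme observations.

**Lemma 3.3.** *Assume (K1). Let $R$ be equivalent to $Q$, with $R|u|<\infty$, and suppose $b^\top Ru\ge0$ whenever $b^\top u\in\mathscr B$. Under sampling from $R$, the EL weights satisfy $\zeta_n\to0$ and $\sum_j|\pi_j-1/n|\to0$ almost surely.*

*Proof.* Almost surely the $u(Z_j)$ are dense in the support of $u(Z)$, and $E_n$ eventually occurs. The inequalities $1+\zeta_n^\top u(Z_j)>0$ then show that $\zeta_n$ is bounded and that every limit point $\zeta$ satisfies $-\zeta^\top u\le1$ a.e. Hence $\zeta^\top Ru\le0$.

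With $x=\zeta_n^\top u$, equation (1.1) gives $\zeta_n^\top Q_nu=Q_n[x^2/(1+x)]$. As in the preceding proof, this is eventually at least $c|\zeta_n|^2/(1+\rho|\zeta_n|)$. So $\zeta=0$. Finally,
$$
\sum_j|\pi_j-1/n|=2\sum_j(1/n-\pi_j)_+\le2|\zeta_n|\,Q_n|u|\to0.\qquad∎
$$

## 4. Large Deviation Efficiency

Let $F=\sup_\Theta|v_\vartheta|$ and $F_\delta=\sup_{|\vartheta-\theta|<\delta}|v_\vartheta-v_\theta|$. All suprema are assumed measurable. We use two conditions on $v$.

**(K2)** The following hold.

- $Qv_\vartheta$ is differentiable at $\theta$, and $A$ is nonsingular.
- $\inf_{|\vartheta-\theta|\ge\delta}|Qv_\vartheta|>0$ for every $\delta>0$.
- For each $\vartheta$, the map $v(z,\cdot)$ is continuous at $\vartheta$ for $Q$-almost every $z$.
- $QF^2<\infty$ and $E\sup_\Theta|(Q_n-Q)v_\vartheta|=O(n^{-1/2})$.

**(K3)** There is $b\in\mathbb R^m$ such that $F+b^\top u\in\mathscr L$ and, for each $\eta>0$, $F_\delta+\eta b^\top u\in\mathscr L$ for some $\delta>0$.

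The null set in (K2) may depend on $\vartheta$, so indicator functions are allowed. The last bound in (K2) holds for VC classes with a square-integrable envelope. Condition (K3) holds with $b=0$ whenever $F\in\mathscr L$, and then places no restriction on $u$. In this section we take $G=1+|u|+F$.

We begin with the weighted estimators.

**Theorem 4.1.** *Assume (K1)–(K3) for one of the two pairings. Then the estimator (1.2) satisfies $V_n(T_n)=o_e(\varepsilon)$ at every scale. Every estimator with this property satisfies*
$$
T_n-\theta=A^{-1}V_n(\theta)+o_e(\varepsilon)=O_e(\varepsilon) \tag{4.1}
$$
*at every scale, and satisfies (UB) with $I_{\mathscr L}$.*

*Proof.* Put $d_\vartheta=v_\vartheta-v_\theta$. We first prove
$$
\sup_\Theta|V_n(\vartheta)-Qv_\vartheta|=O_e(\varepsilon),\qquad\sup_{|\vartheta-\theta|<\sqrt\varepsilon}|(\hat Q_n-Q)d_\vartheta|=o_e(\varepsilon). \tag{4.2}
$$
Decompose
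$$
(\hat Q_n-Q)d_\vartheta=(\hat Q_n-Q)[d_\vartheta;D^c]+(\hat Q_n-Q_n)[d_\vartheta;D]+(Q_n-Q)[d_\vartheta;D].
$$

*First term.* Since $\hat Q_nu=0$,
$$
\hat Q_n[F_\delta;D^c]\le\hat Q_n[(F_\delta+\eta b^\top u)_+;D^c]+\eta b^\top\hat Q_n[u;D]. \tag{4.3}
$$
Choose $\delta$ by (K3) and apply Lemma 3.2(b),(c). As $\eta$ is arbitrary, $\hat Q_n[F_{\sqrt\varepsilon};D^c]=o_e(\varepsilon)$. The same inequality with $F$ and $\eta=1$ gives $\hat Q_n[F;D^c]=O_e(\varepsilon)$, and so $V_n(\theta)=O_e(\varepsilon)$. The corresponding $Q$-integrals are $o(\varepsilon)$ by (3.2).

*Second term.* By Lemma 3.2(a) and (3.4), its supremum over $|\vartheta-\theta|<\delta$ is at most $O_e(\varepsilon)\,(Q[GF_\delta]+o_e(1))$. Here $\delta\le\infty$ is fixed, and the first factor does not depend on $\delta$. By (K2), $QF_\delta^2\to0$ as $\delta\to0$. This gives both required orders.

*Third term.* We use the martingale argument of Yurinskii (1976). Let
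$$
Y=n\sup_{|\vartheta-\theta|<\delta}|(Q_n-Q)[d_\vartheta;D]|,\qquad h=F_\delta1_D.
$$
By (K2) and (3.2), $EY=o(n\varepsilon)$ uniformly in $\delta$. The $j$-th increment of the Doob martingale of $Y$ is at most $h(Z_j)+Qh\le4\tau$ in absolute value. Its conditional variance is at most $4QF_\delta^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get, for fixed $r>0$ and large $n$,
$$
\Pr(Y-EY>\eta n\varepsilon)\le\exp\{-s(r\eta-4r^2QF_\delta^2)\}.
$$
Take first $\delta=\infty$ and $r=1$, then $\delta=\sqrt\varepsilon$ and $r$ arbitrarily large. This completes the proof of (4.2).

By (4.2) and differentiability, $V_n$ is $o_e(\varepsilon)$ at the point $\theta+A^{-1}V_n(\theta)$. So (1.2) implies $V_n(T_n)=o_e(\varepsilon)$.

Now let $T_n$ be any estimator with this property. Condition (K2) gives $|Qv_\vartheta|\ge c\min(|\vartheta-\theta|,1)$, so the first part of (4.2) yields $T_n-\theta=O_e(\varepsilon)$. The second part then yields (4.1).

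For $\lambda^\top w\in\mathscr L$, put $H_\lambda=\{t:\lambda_1^\top At-\frac12\lambda^\top W\lambda>a\}$. By (4.1), (3.7) and (3.6),
$$
\limsup s^{-1}\log\Pr(T_n-\theta\in\varepsilon H_\lambda)\le-a.
$$
If $a<\inf_SI_{\mathscr L}$, finitely many of the open sets $H_\lambda$ cover any compact subset of $S$. Together with $T_n-\theta=O_e(\varepsilon)$, this proves (3.1). ∎

**Remark 4.1.** Suppose in addition that, at some scale,
$$
(\hat Q_n+Q_n)[|w|;D^c]=o_e(\varepsilon). \tag{4.4}
$$
Then the proof of (3.7) applies to every $\lambda$, so (3.1) holds at that scale with $\frac12t^\top Jt$. Also, Lemma 3.2(c) becomes
$$
V_n(\theta)=Q_nv_\theta-C\zeta_n+o_e(\varepsilon),\qquad W_u\zeta_n=Q_nu+o_e(\varepsilon).
$$
Hence (1.3) holds with $r_n=o_e(\varepsilon)$.

We turn to lower bounds. Call $T_n$ *consistent* if $\int v(z,T_n)\,dP(z)\to0$ in probability under every $P$ such that $dP/dQ$ is bounded, $Pu=0$, and $Pv_\vartheta=0$ for some $\vartheta$. Under (K2) the map $\vartheta\mapsto Pv_\vartheta$ is continuous, so convergence of $T_n$ to a root implies this property.

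Let $\mathrm{KL}(P)=\int\log(dP/dQ)\,dP$. The data processing inequality gives $P^n(B_n)\log(1/Q^n(B_n))\le n\,\mathrm{KL}(P)+\log2$. Consequently,
$$
P^n(B_n)\to1\quad\Longrightarrow\quad\liminf n^{-1}\log Q^n(B_n)\ge-\mathrm{KL}(P). \tag{4.5}
$$

**Lemma 4.1.** *Assume (K1) and let $y\in\mathbb R^{k+m}$. For small $\varepsilon$ there are laws $P_\varepsilon$, each with a bounded $Q$-density, such that $P_\varepsilon w=\varepsilon y$ and*
$$
\limsup_{\varepsilon\to0}\varepsilon^{-2}\mathrm{KL}(P_\varepsilon)\le H(y):=\sup\{\lambda^\top y-\tfrac12\lambda^\top W\lambda:\ \lambda^\top w\in\mathscr E\}.
$$

*Proof.* We truncate as in the proof of Cramér's theorem. Put
$$
\Lambda_\rho(\lambda)=\log Q[e^{\lambda^\top w};|w|\le\rho],\qquad f_\rho(\lambda)=\varepsilon\lambda^\top y-\Lambda_\rho(\lambda).
$$
For some $\rho_0$ and all small $\varepsilon$, the point $\varepsilon y$ is interior to the convex hull of the support of $w$ restricted to $\{|w|\le\rho_0\}$. For finite $\rho\ge\rho_0$, then, $f_\rho$ tends to $-\infty$ at infinity and has a maximizer $\lambda_\rho$. The law with density $e^{\lambda_\rho^\top w-\Lambda_\rho(\lambda_\rho)}1[|w|\le\rho]$ gives $w$ the mean $\varepsilon y$ and has divergence $f_\rho(\lambda_\rho)$.

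The functions $f_\rho$ decrease in $\rho$, so $f_{\rho_0}(\lambda_\rho)\ge f_\rho(\lambda_\rho)\ge0$. Hence $\lambda_\rho$ has a limit point $\bar\lambda$ as $\rho\to\infty$. For each finite $\rho'\ge\rho_0$ we have $\lim_\rho f_\rho(\lambda_\rho)\le f_{\rho'}(\bar\lambda)$. By monotone convergence we can therefore choose $P_\varepsilon$ with $\mathrm{KL}(P_\varepsilon)\le\sup f_\infty+\varepsilon^3$.

Fix $\eta\in(0,1)$. From $Qw=0$ and $e^x-1-x\ge\frac12x^2e^{-|x|}$ we obtain $\Lambda_\infty(\lambda)\ge\frac12(1-\eta)\lambda^\top W\lambda$ on a small ball around $0$. Outside that ball convexity gives $\Lambda_\infty(\lambda)\ge c|\lambda|$, so $f_\infty<0$ there for small $\varepsilon$. Also $\Lambda_\infty(\lambda)=\infty$ unless $\lambda^\top w\in\mathscr E$. As $\mathscr E$ is a cone, $\sup f_\infty\le\varepsilon^2H(y)/(1-\eta)$ for small $\varepsilon$. ∎

**Theorem 4.2.** *Assume (K1)–(K3) with $\mathscr L=\mathscr E$. Every consistent estimator satisfies (LB) with $I_{\mathscr E}$.*

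*Proof.* Fix $t\in O$ and take $P_\varepsilon$ from Lemma 4.1 with $y=((At)^\top,0^\top)^\top$. Then $H(y)=I_{\mathscr E}(t)$ and $\mathrm{KL}(P_\varepsilon)=O(\varepsilon^2)$. We claim that
$$
\sup_\Theta|P_\varepsilon v_\vartheta-Qv_\vartheta|=O(\varepsilon),\qquad\sup_{|\vartheta-\theta|<\sqrt\varepsilon}|P_\varepsilon v_\vartheta-Qv_\vartheta-\varepsilon At|=o(\varepsilon). \tag{4.6}
$$
Use the entropy inequality $P_\varepsilon g\le\mathrm{KL}(P_\varepsilon)+Q[e^g-1]$. For $g=\pm r\varepsilon f1_D$, with $|f|\le2G$ and $2r\varepsilon\tau\le1$, it gives
$$
|(P_\varepsilon-Q)[f;D]|\le\varepsilon(L/r+rQf^2).
$$
This is $O(\varepsilon)$ for the coordinates of $u$ and $d_\vartheta$. As $r$ is arbitrary, it is $o(\varepsilon)$ for $d_\vartheta$, uniformly in $|\vartheta-\theta|<\sqrt\varepsilon$.

For $f\in\mathscr E$, take $g$ to be a small fixed multiple of $f_+1_{D^c}$. As in (3.5), this gives $P_\varepsilon[f_+;D^c]=o(\varepsilon)$. Since $P_\varepsilon u=0$, the argument at (4.3) applies with $P_\varepsilon$ in place of $\hat Q_n$. This proves (4.6).

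Choose $\gamma>0$ so that the closed ball of radius $\gamma$ about $t$ lies in $O$. Let $B_\varepsilon$ be the closed ball of radius $\gamma\varepsilon$ about $\theta+\varepsilon t$. By (4.6) and (K2), two things hold for small $\varepsilon$:

- The continuous map $\vartheta\mapsto\vartheta+A^{-1}P_\varepsilon v_\vartheta$ sends $B_\varepsilon$ into itself. By Brouwer's theorem, $P_\varepsilon v_\vartheta$ has a root.
- $\inf_{\vartheta\notin B_\varepsilon}|P_\varepsilon v_\vartheta|>0$.

A consistent estimator therefore has $P_\varepsilon^n(T_n\in B_\varepsilon)\to1$. Apply (4.5) and let $\varepsilon\to0$. ∎

Next we treat the maximum empirical likelihood estimators.

**Theorem 4.3.** *Assume (K1) and (K2), and let $F$ be bounded.*

(a) *$\hat\theta_n-\hat\vartheta_n=o_e(\varepsilon)$ at every scale.*

(b) *Both estimators satisfy (UB) and (LB) with $I_{\mathscr B}$. If no $b\ne0$ has $b^\top u\in\mathscr B$, this exponent is $\frac12t^\top J_0t$.*

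(c) *Suppose that a scale satisfies*
$$
\frac1{n\varepsilon^2}\log\big(nQ(|u|>\eta/\varepsilon)\big)\to-\infty\qquad\text{for every }\eta>0. \tag{4.7}
$$
*Then, at that scale, both estimators satisfy (1.3) with $r_n=o_e(\varepsilon)$, and (3.1) with $\frac12t^\top Jt$ for all closed $S$. Conversely, if $C$ has rank $m$ and either estimator has the latter property, then (4.7) holds.*

*Proof.* (a) Condition (K3) holds with $b=0$. By Theorem 4.1 it suffices to show that $V_n(\hat\theta_n)=o_e(\varepsilon)$, where $V_n$ uses EL weights.

For positive weights $p_j$ with $\sum p_j=1$ and $\sum p_ju(Z_j)=0$, put $a_j=p_j/\pi_j-1$. Then $\sum a_j=0$, because $1/\pi_j=n(1+\zeta_n^\top u(Z_j))$. Hence
$$
\sum_j\log(\pi_j/p_j)=\sum_j\phi(a_j),\qquad\phi(a)=a-\log(1+a)\ge\tfrac12a_-^2 .
$$

Let $g_\vartheta=(1,v_\vartheta^\top,u^\top)^\top$ and $\Gamma_\vartheta=Q_n[g_\vartheta g_\vartheta^\top;|u|\le\rho]$. For $|\vartheta-\theta|<\delta$ we have $\|\Gamma_\vartheta-\Gamma_\theta\|\le L\,Q_nF_\delta$. Choose $\rho$ large and then $\delta$ small. By (K1) and Hoeffding's inequality, these matrices have uniformly bounded inverses outside an event of exponentially small probability. The same holds under any law with $Q$-density in $[1/2,2]$.

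Suppose the inverses are so bounded, $|\hat\vartheta_n-\theta|<\delta$, $\rho|\zeta_n|\le1/2$, and $|V_n(\hat\vartheta_n)|$ is small. Define
$$
p_j=\pi_j-\frac1n1[|u(Z_j)|\le\rho]\;g_{\hat\vartheta_n}(Z_j)^\top\Gamma_{\hat\vartheta_n}^{-1}\big(0,V_n(\hat\vartheta_n)^\top,0^\top\big)^\top .
$$
These weights have $|a_j|\le L|V_n(\hat\vartheta_n)|$ and are feasible for $\mathscr R_n(\hat\vartheta_n)$. The weights $\hat p_j=\pi_j(1+\hat a_j)$ attaining $\mathscr R_n(\hat\theta_n)$ therefore satisfy $\sum\phi(\hat a_j)\le Ln|V_n(\hat\vartheta_n)|^2+1/n$. With $\Delta_n=\sum_j(\pi_j-2/n)_+$,
$$
\tfrac12\sum_j|\pi_j-\hat p_j|=\sum_j\pi_j(\hat a_j)_-\le\Delta_n+2\Big(\frac1n\sum_j(\hat a_j)_-^2\Big)^{1/2}.
$$
Since $v$ is bounded and $\sum\hat p_jv(Z_j,\hat\theta_n)=0$, we conclude that
$$
|V_n(\hat\theta_n)|\le L\big(\Delta_n+|V_n(\hat\vartheta_n)|+1/n\big). \tag{4.8}
$$
Lemma 3.2 gives $\Delta_n\le\hat Q_n(D^c)=o_e(\varepsilon)$. With Theorem 4.1, this proves (a).

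(b) Theorem 4.1 now gives (UB) for both estimators. For (LB), fix $t\in O$. The cone in (1.5) is $\mathbb R^k\times\{b:b^\top u\in\mathscr B\}$. Let $\lambda^*$ be the maximizer over its closure, and write $W\lambda^*=y=(y_1^\top,y_2^\top)^\top$. The first-order conditions give
$$
y_1=At,\qquad b^\top y_2\ge0\ \text{ if }b^\top u\in\mathscr B,\qquad I_{\mathscr B}(t)=\tfrac12y^\top W^{-1}y.
$$
Let $\bar w$ be the centered version of $w1[|w|\le\rho]$, and put $h=\bar w^\top(Q[w\bar w^\top])^{-1}y$. Then $h$ is bounded, $Qh=0$ and $Q[hw]=y$. Moreover $Qh^2\to y^\top W^{-1}y$ as $\rho\to\infty$.

For fixed $h$ and small $\varepsilon$, the law $R_\varepsilon=(1+\varepsilon h)Q$ has divergence $\frac12\varepsilon^2Qh^2+O(\varepsilon^3)$. It satisfies (4.6) and the hypotheses of Lemma 3.3.

We also need the following fact: for any $P$ with bounded $Q$-density,
$$
\sup_\Theta|(Q_n-P)v_\vartheta|\to0\quad\text{in probability under }P. \tag{4.9}
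$$
To see this, write $Q=cP+(1-c)P'$, so that a $Q$-sample contains a $P$-sample of binomial size. By (K2) and symmetrization, the expected suprema of the Rademacher sums of the class are $O(\sqrt n)$ under $Q$. Deleting terms does not increase them, so they are $O(\sqrt n)$ under $P$ too. Symmetrization then gives (4.9).

Under $R_\varepsilon$, Lemma 3.3 and (4.9) give $\sup_\Theta|V_n(\vartheta)-R_\varepsilon v_\vartheta|\to0$ and $\Delta_n\to0$. As in Theorem 4.2, $R_\varepsilon v_\vartheta$ has a root and is bounded away from zero outside $B_\varepsilon$. Hence $V_n(\hat\vartheta_n)\to0$, and $\hat\vartheta_n\in B_\varepsilon$ with probability tending to one. By (4.8) the same holds for $\hat\theta_n$. Apply (4.5), let $\varepsilon\to0$, and then remove the truncation in $h$.

(c) Under (4.7), $\max_j|u(Z_j)|=o_e(1/\varepsilon)$. Thus $\max_j|\zeta_n^\top u(Z_j)|=o_e(1)$ and all $\pi_j\le2/n$. Now (3.3) gives (4.4), and Remark 4.1 applies.

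Conversely, suppose that $nQ(|u|>\eta/\varepsilon)\ge e^{-Ls}$ along a subsequence. Cover the unit sphere by at most $e^s$ caps whose radii tend to zero, and select the most probable one. Along a further subsequence we obtain a unit vector $\xi$ and $\gamma_n\to0$ such that
$$
U_n=\{|u|>\eta/\varepsilon,\ |u/|u|-\xi|\le\gamma_n\}\quad\text{satisfies}\quad nQ(U_n)\ge e^{-(L+1)s}.
$$
Choose $\beta$ with $C^\top\beta=-\xi$, and put $\psi=\beta^\top v_\theta$ and $\sigma^2=Q\psi^2$. For either estimator $T_n$, Lemma 3.2 and (4.1) give
$$
\beta^\top A(T_n-\theta)=Q_n\psi+\xi^\top\zeta_n+o_e(\varepsilon).
$$
If some $Z_j$ lies in $U_n$, positivity of its weight forces $\xi^\top\zeta_n\ge-\varepsilon/\eta-\gamma_n|\zeta_n|$.

By (K1), $Q(U_n)=o(\varepsilon^2)$. Hence exactly one observation lies in $U_n$ with probability at least $e^{-(L+1+o(1))s}$. Conditionally on this event, the Gärtner–Ellis theorem applies to $Q_n\psi/\varepsilon$ with variance $\sigma^2$, because $\psi$ is bounded. For $x>2/\eta$ we obtain
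$$
\liminf s^{-1}\log\Pr\big(\beta^\top A(T_n-\theta)\ge(x-2/\eta)\varepsilon\big)\ge-L-1-\frac{x^2}{2\sigma^2}.
$$
The exponent $\frac12t^\top Jt$ would bound the left side above by $-(x-2/\eta)^2/(2\beta^\top M\beta)$. Since $\beta^\top M\beta=\sigma^2-\xi^\top W_u^{-1}\xi<\sigma^2$, this is impossible for large $x$. ∎

We can now state the main result.

**Theorem 4.4.** *Assume (K1)–(K3) with $\mathscr L=\mathscr E$.*

(a) *The capped estimator $\vartheta_n^*$ is consistent. With probability tending to one its estimating equation is that of the easy MELE. Hence the theorem of Tan and Peng, under its own assumptions, holds for the capped equation as well.*

(b) *The capped estimator satisfies (UB) with $I_{\mathscr E}$, and every consistent estimator satisfies (LB) with $I_{\mathscr E}$.*

(c) *If $F+|u|\in\mathscr E$, then $I_{\mathscr E}(t)=\frac12t^\top Jt$, and $\vartheta_n^*$ satisfies (1.3) with $r_n=o_e(\varepsilon)$ at every scale.*

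*Proof.* Let $P$ be as in the definition of consistency. Under $P$ we have $\max_j|n\pi_j-1|=o_p(1)$. This follows from the proof of Lemma 3.1 if $P[uu^\top]$ is nonsingular; otherwise $\zeta_n=0$. By (4.9), $V_n(\vartheta)\to Pv_\vartheta$ uniformly in probability, and (1.2) gives consistency. The rest of (a) is Lemma 3.1.

Part (b) combines Theorems 4.1 and 4.2. In (c), condition (4.4) follows from (3.5) and Lemma 3.2(b), so Remark 4.1 applies. ∎

## 5. Estimators for linear functionals

### 5.1 The optimal sub-Gaussian constant

Let $\theta=Q\psi$ for a real function $\psi$. Take $v_\vartheta=\psi-\vartheta$ and $\vartheta_n^*=\sum_j\pi_j\psi(Z_j)$ with capped weights. Define
$$
\sigma_*^2=\inf\{\operatorname{Var}(\psi+b^\top u):\ \psi+b^\top u\in\mathscr E\},\qquad\inf\emptyset=\infty.
$$

**Theorem 5.1.** *Assume only (K1). For every $\sigma>\sigma_*$ there are $L,\varepsilon_0>0$ such that*
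$$
\Pr(\vartheta_n^*-\theta\ge\varepsilon)\le Le^{-n\varepsilon^2/(2\sigma^2)}\qquad\text{for all }n\ge1,\ 0<\varepsilon\le\varepsilon_0. \tag{5.1}
$$
*Every consistent estimator satisfies*
$$
\liminf_{\varepsilon\to0}\liminf_{n\to\infty}\frac1{n\varepsilon^2}\log\Pr(T_n-\theta\ge\varepsilon)\ge-\frac1{2\sigma_*^2}.
$$

*Proof.* Choose $b$ with $\psi+b^\top u\in\mathscr E$ and variance $\sigma_b^2<\sigma^2$. Apply (3.7) with $G=1+|w|$ and $\lambda=(1,b^\top)^\top/\sigma_b^2$. On the event in (5.1), the left side of (3.7) is at least $1/(2\sigma_b^2)$. So (3.6) and the argument after (3.1) give (5.1).

For the lower bound, apply Lemma 4.1 with $y=(1+\eta,0^\top)^\top$, for which $H(y)=(1+\eta)^2/(2\sigma_*^2)$. Then use (4.5) and let $\eta\to0$. ∎

Replacing $\psi$ by $-\psi$ gives the result for underestimation.

### 5.2 The MELE for a normal mean

For unbounded $\psi$, the MELE can be far worse than ignoring the side information. Let $Z=(X,Y)$ have independent standard normal coordinates, with $u=X$ and $\psi=Y$. The capped estimator satisfies (5.1) with $\sigma_*=1$. On $E_n$ the exact maximizer of $\mathscr R_n$ is $\hat\theta_n=\sum_j\pi_jY_j$ with EL weights. We claim that
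$$
n^{-1}\log\Pr(\hat\theta_n>\varepsilon)\to0\qquad\text{for every }\varepsilon>0.
$$

Let $R$ shift the mean of $X$ to $a>0$. Since $\sum\pi_jX_j=0$ on $E_n$,
$$
|Q_nX|\le\rho\sum_j|\pi_j-1/n|+\Big(n\sum_j\pi_j^2\Big)^{1/2}Q_n[X^2;|X|>\rho]^{1/2}.
$$
By Lemma 3.3, and because $\rho$ is arbitrary, $n\sum\pi_j^2\to\infty$ almost surely under $R$. Given the $X_j$, the estimator is $N(0,\sum\pi_j^2)$. Apply (4.5) to $E_n\cap\{n\sum\pi_j^2\ge L\}$ to get
$$
\liminf n^{-1}\log\Pr(\hat\theta_n>\varepsilon)\ge-\frac{a^2}2-\frac{\varepsilon^2}{2L}.
$$
Letting $a\to0$ and $L\to\infty$ proves the claim.

### 5.3 The need for a second moment

On the real line take $u(z)=z$ and $\psi(z)=1[z>0]$. The unweighted estimator obeys Hoeffding's bound $2e^{-2n\varepsilon^2}$ under every law. The last theorem shows that any efficient use of the side information forfeits a bound of this form at some law of infinite variance.

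**Theorem 5.2.** *Suppose an estimator $T_n$ has the property (5.1), for all $\sigma>\sigma_*$, at every finitely supported law satisfying (K1). Then there are a law $Q$, with mean zero and finite moments of all orders $r<2$, and numbers $\varepsilon_i\to0$, such that*
$$
\lim_{i\to\infty}\liminf_{n\to\infty}\frac1{n\varepsilon_i^2}\log Q^n(|T_n-Q\psi|>\varepsilon_i)=0.
$$

*Proof.* We construct finitely supported laws $Q_i$ with mean zero and increasing supports. Start with $Q_1$ uniform on $\{-1,0,1\}$, so that every $Q_i$ satisfies (K1).

Under $Q_i$, let $\sigma_0^2=\operatorname{Var}\psi$ and $\gamma=\operatorname{Cov}(\psi,Z)>0$. Then $\sigma_*<\sigma_0$; fix $\sigma_1$ strictly between them. For small $t>0$ put
$$
R_i=(1+t(\psi-Q_i\psi))Q_i,\qquad\varepsilon_i=t\sigma_0(\sigma_0-\sigma_1)/2.
$$
The divergence of $R_i$ from $Q_i$ is $t^2\sigma_0^2/2+O(t^3)$. By (5.1) with $\sigma_*<\sigma<\sigma_1$, the $Q_i^n$-probability of $\{T_n\ge Q_i\psi+t\sigma_0\sigma_1\}$ decays at a strictly larger exponential rate when $t$ is small. By the law of large numbers for the log-likelihood ratio, its $R_i^n$-probability tends to zero. As $R_i\psi=Q_i\psi+t\sigma_0^2$, this says
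$$
R_i^n(T_n<R_i\psi-2\varepsilon_i)\to1. \tag{5.2}
$$

Restore mean zero by adding a remote atom:
$$
Q_{i+1}=(1-p_i)R_i+p_i\delta_{-x_i},\qquad p_i=\varepsilon_i^2/i,\qquad x_i=(1-p_i)t\gamma/p_i.
$$
For $r<2$ we have $p_ix_i^r=O(t^{2-r})$ as $t\to0$. Put $\eta_i=2^{-i}\min(1,p_1,\dots,p_{i-1})$ and take $t$ so small that
$$
\varepsilon_i\le4^{-i},\qquad Q_{i+1}\ge e^{-\eta_i}Q_i,\qquad\int(1+|z|^{2-1/i})\,d|Q_{i+1}-Q_i|\le\eta_i.
$$

The $Q_i$ converge to a law $Q$ with mean zero and the stated moments. It satisfies $Q\ge e^{-p_i}(1-p_i)R_i$ and $|Q\psi-R_i\psi|\le2p_i<\varepsilon_i$. In particular, the divergence of $R_i$ from $Q$ is at most $3p_i$. By (5.2) and (4.5), the inner lower limit in the theorem is at least $-3/i$. ∎

## REFERENCES

Bahadur, R. R. (1960), "On the asymptotic efficiency of tests and estimates," *Sankhyā*, 22, 229–252.

Chen, J., Sitter, R. R. and Wu, C. (2002), "Using empirical likelihood methods to obtain range restricted weights in regression estimators for surveys," *Biometrika*, 89, 230–237.

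Dembo, A. and Zeitouni, O. (1998), *Large Deviations Techniques and Applications*, 2nd ed., New York: Springer.

Deville, J.-C. and Särndal, C.-E. (1992), "Calibration estimators in survey sampling," *J. Amer. Statist. Assoc.*, 87, 376–382.

Ghosh, S. and Chaudhuri, S. (2019), "Maximum likelihood under constraints: degeneracies and random critical points," arXiv:1910.01396.

Hellerstein, J. and Imbens, G. W. (1999), "Imposing moment restrictions from auxiliary data by weighting," *Rev. Econ. Statist.*, 81, 1–14.

Kitamura, Y. (2001), "Asymptotic optimality of empirical likelihood for testing moment restrictions," *Econometrica*, 69, 1661–1672.

Kitamura, Y. and Otsu, T. (2005), "Minimax estimation and testing for moment condition models via large deviations," manuscript, Yale University.

Kontoyiannis, I. and Meyn, S. P. (2008), "Computable exponential bounds for screened estimation and simulation," *Ann. Appl. Probab.*, 18, 1491–1518.

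Otsu, T. (2011a), "Moderate deviations of generalized method of moments and empirical likelihood estimators," *J. Multiv. Anal.*, 102, 1203–1216.

Otsu, T. (2011b), "Large deviations of generalized method of moments and empirical likelihood estimators," *Econometrics J.*, 14, 321–329.

Owen, A. (1990), "Empirical likelihood ratio confidence regions," *Ann. Statist.*, 18, 90–120.

Owen, A. (2001), *Empirical Likelihood*, London: Chapman & Hall/CRC.

Peng, H. and Schick, A. (2018), "Maximum empirical likelihood estimation and related topics," *Electron. J. Statist.*, 12, 2962–2994.

Qin, J. and Lawless, J. (1994), "Empirical likelihood and general estimating equations," *Ann. Statist.*, 22, 300–325.

Schennach, S. M. (2007), "Point estimation with exponentially tilted empirical likelihood," *Ann. Statist.*, 35, 634–672.

Tan, F. and Peng, H., "An easy empirical likelihood approach to efficient estimation in models with side information," Indiana University Purdue University Indianapolis.

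Wang, S. and Peng, H. (2023), "Easy maximum empirical likelihood estimation of linear functionals of a probability measure with infinitely many constraints," arXiv:2302.14768.

Yurinskii, V. V. (1976), "Exponential inequalities for sums of random vectors," *J. Multiv. Anal.*, 6, 473–499.

Zhang, B. (1995), "M-estimation and quantile estimation in the presence of auxiliary information," *J. Statist. Plan. Infer.*, 44, 77–94.
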